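# FedProbe: Stored Client Updates Make Plain Local SGD Round-Optimal for Non-Convex Federated Learning under Limited Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as FedVARP and FedAdaVR handle partial participation in federated learning (FL) entirely on the server: clients run plain local SGD, and the server stores their past updates. We ask how many rounds this restriction costs, and show that at high accuracy it costs only logarithmic factors. Suppose that $M$ of $N$ clients are sampled per round, their non-convex objectives have $Q$-Lipschitz Hessians, the gradient dissimilarity is $\sigma_g$, and the initial gap is $\Delta$. For every smoothness constant $L\ge\sqrt{Q\sigma_g}$ and all small $\varepsilon$, the dimension-free minimax number of rounds needed to find an $\varepsilon$-stationary point is
$$\tilde\Theta\left(\Big(1+\frac{N^{3/4}}{M}\Big)\frac{\Delta\,Q^{1/2}\sigma_g^{1/4}}{\varepsilon^{7/4}}\right).$$
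Here $L$ enters only through logarithms. The lower bound covers every randomised protocol whose clients compute polynomially many stochastic gradients, with arbitrary client state, local solvers and messages. The upper bound is attained by FedProbe, whose clients are stateless and run unmodified local SGD from one broadcast model. Its server subtracts a client's stored update from a fresh one, which cancels the client's drift and turns local training into a preconditioner.

## 1 Introduction

In cross-device FL, a server trains a model with many clients, few of which are available at any time. The clients of FedAvg (McMahan et al., 2017) receive a model, take several SGD steps and return the change. With heterogeneous data, this produces two errors besides gradient noise. Local steps drift towards local optima, and a small cohort misrepresents the population.

One response is to change the clients. SCAFFOLD (Karimireddy et al., 2020) gives them control variates, and CE-LSGD (Patel et al., 2022) gives them a variance-reduced local solver. Another response changes only the server. MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022) keep a table of past client updates. FedAdaVR (Howlader et al., 2026) adds an adaptive preconditioner and quantises the table. Its authors argue that a table and a preconditioner are both needed, and that neither should burden the clients.

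*Why local training has not helped these methods.* The analyses of FedVARP and FedAdaVR control drift by requiring the local training time $\eta_cK$ to be $O(1/L)$. A client then supplies little more than one gradient, and the resulting bounds are at least of order $L\Delta/\varepsilon^2$. These analyses leave open whether a server with a table can profit from long local training, and whether it can compete with methods that modify the clients.

We answer both questions for objectives with Lipschitz Hessians. Write $\ell=\min\{L,\sqrt{Q\sigma_g}\}$. Our contributions are as follows.

- We propose FedProbe, which keeps the FedAvg client and uses the table to take finite differences of local training. Its round complexity depends polynomially on $\ell$ and only logarithmically on $L$ (Theorem 4.4). It needs no bounded-gradient assumption and allows a deterministically quantised table.
- We prove a lower bound for all randomised protocols, whatever their clients do with their stochastic gradients (Theorem 4.5).
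- At high accuracy the two bounds agree in $N$, $M$, $\Delta$, $L$, $Q$, $\sigma_g$ and $\varepsilon$, up to logarithms (Corollary 4.7).

The table lists leading terms when there is enough local computation to suppress gradient noise. The last four rows assume Lipschitz Hessians, and $\delta$ denotes Hessian dissimilarity.

| Method | Client side | Cohort | Rounds |
|---|---|---|---|
| FedVARP | plain SGD | $M$ | $L\Delta/\varepsilon^2$ for fixed $N,M$ |
| SCAFFOLD | control variates | $M$ | $(N/M)^{2/3}L\Delta/\varepsilon^2$ |
| CE-LSGD | variance reduction | $N$ | $\delta\Delta/\varepsilon^2$ |
| Carmon et al. (2017) | first-order oracle | $N$ | $\Delta L^{1/2}Q^{1/4}/\varepsilon^{7/4}$ |
| Agarwal et al. (2017) | Hessian–vector oracle | $1$ | $N^{3/4}\Delta L^{1/2}Q^{1/4}/\varepsilon^{7/4}$ |
| **FedProbe** | plain SGD | $M$ | $(1+N^{3/4}/M)\,\Delta\ell^{1/2}Q^{1/4}/\varepsilon^{7/4}$ |
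| **Lower bound** | arbitrary | $M$ | the same |

To our knowledge, this minimax rate was not known even for modified clients. Appendix A discusses related work and the techniques we borrow.

## 2 Preliminaries

We consider $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $f(w^{(0)})-\inf f\le\Delta$. A point $w$ is $\varepsilon$-stationary if $\|\nabla f(w)\|\le\varepsilon$. Each round has a cohort of $M$ clients, drawn uniformly without replacement and independently of the past. The server sees their identities.

In a **plain protocol**, the server broadcasts one model $w$ and a learning rate $\eta_c$. Each active client runs
$$w_0=w,\qquad w_{k+1}=w_k-\eta_c\nabla f_i(w_k,\xi_k)\quad(0\le k<K)$$
and returns $g_i=(w-w_K)/\eta_c$. This is the DeviceUpdate routine of Howlader et al. (2026).

In a **general protocol with budget $K$**, each active client may query up to $K$ stochastic gradients of its own objective per round, at adaptively chosen points. Computation, memory and randomness are unrestricted. Between rounds, all information may be shared with everyone. The server eventually outputs a point.

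## 3 FedProbe

FedProbe works at an anchor $x$. Write $g=\nabla f(x)$, $H_i=\nabla^2f_i(x)$ and $H=\nabla^2f(x)$. The server first fills its table by repeating a broadcast of $x$ until every client has replied. It does this for logarithmically many training times $\tau=\eta_cK$.

To probe a unit direction $v$, the server broadcasts $x+hv$ and subtracts the stored reply of whichever client answers. A short run and a run of duration $\tau$ give, respectively,
$$\frac{g_i(x+hv)-g_i(x)}{Kh}\approx H_iv,\qquad \frac{w_K(x+hv)-w_K(x)}{h}\approx e^{-\tau H}v .$$
Summing $\tau e^{-\tau H}$ over dyadic times $\tau\le1/\Lambda$ gives a preconditioner for $H+\Lambda I$ whose quality does not depend on $L$.

The algorithm is stated in units where $\varepsilon=Q=1$. Appendix B specifies its parameters and subroutines.

**Algorithm 1 (FedProbe).**

1. Set $x\leftarrow w^{(0)}$.
2. Fill the table at $x$. Let $\hat g$ be the mean of the stored gradient estimates.
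3. Solve $(H+I)p=-\hat g$ approximately by probing (Lemmas B.5 and B.6). If step 2 or 3 discovers a point with a sufficiently smaller objective value, move $x$ there and return to step 2.
4. If $\|p\|\le1/2$, output $x+p$.
5. Otherwise move $x$ by $\pm p/(2\|p\|)$, with the sign that makes the inner product with $\hat g$ non-positive. Return to step 2.

**Why the table and local training work together.** In time $\tau$, heterogeneity displaces a client by about $\sigma_g\tau$. The stored run and the fresh run share this displacement, so it cancels. What remains is a change of about $Q\sigma_g\tau$ in the Hessian along the run. This is harmless while $Q\sigma_g\tau^2\ll1$, so the useful training time is about $1/\sqrt{Q\sigma_g}$, however large $L$ is.

**Where FedProbe differs from FedAdaVR.** FedAdaVR treats the result of local training as a gradient estimate, so drift biases its search direction. FedProbe takes gradients and residuals from short runs. Long runs serve only to precondition, or to exhibit a certified decrease.

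## 4 Convergence Analysis

**Assumption 4.1 ($L$-smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded local and global variance).** A query at $w$ returns, with fresh randomness, a vector $\nabla f_i(w,\xi)$ with mean $\nabla f_i(w)$ and variance at most $\sigma^2$. Moreover, $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$ for all $i$ and $w$.

**Assumption 4.3 (Lipschitz Hessians).** Each $\nabla^2f_i$ is $Q$-Lipschitz in operator norm.

The first two assumptions are those of Howlader et al. (2026). The third replaces their bounded-gradient assumption. Define
$$\ell=\min\{L,\sqrt{Q\sigma_g}\},\qquad \kappa=\frac{\ell}{\sqrt{Q\varepsilon}},\qquad \mathcal E=\frac{\Delta\sqrt Q}{\varepsilon^{3/2}} .$$

**Theorem 4.4 (Convergence of FedProbe).** Under Assumptions 4.1–4.3, FedProbe is a plain protocol that outputs an $\varepsilon$-stationary point with probability at least $1-\rho$ after
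$$\tilde O\left((1+\mathcal E)\left[\frac NM+\Big(1+\frac{N^{3/4}}M\Big)\sqrt\kappa\right]\right)$$
rounds. The hidden factor is polylogarithmic in $N$, $\mathcal E$, $L/\sqrt{Q\varepsilon}$, $\sigma_g/\varepsilon$ and $1/\rho$. The number $K$ of local steps is polynomial in these quantities and $\sigma/\varepsilon$. Neither depends on $d$.

The table holds $\tilde O(N)$ vectors. They may be rounded deterministically to a number of bits per coordinate that is logarithmic in $d$ and the same quantities.

**Theorem 4.5 (Lower bound for arbitrary clients).** There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $1\le M\le N$, $K\ge1$, $\sigma>0$ and $\mathcal E,\kappa\ge C$. Put
$$\Gamma=\big\lceil C\log\big(NK\mathcal E\kappa(1+\varepsilon/\sigma)\big)\big\rceil,$$
and suppose that $\kappa\ge C\Gamma^2\sqrt N$. In sufficiently high dimension, every general protocol with budget $K$ and
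$$T\le\frac c\Gamma\,\mathcal E\Big(1+\frac{N^{3/4}}M\Big)\sqrt\kappa$$
rounds fails to output an $\varepsilon$-stationary point, with probability at least $9/10$, on some instance satisfying Assumptions 4.1–4.3.

**Remark 4.6 (Role of Assumption 4.3).** The polynomial dependence on $L$ cannot be removed under the first two assumptions alone. For small $\varepsilon$, choose $Q$ so that $\ell=L$ and $\kappa=\sqrt N\log^3(1/\varepsilon)$. Theorem 4.5 then gives $\tilde\Omega(\sqrt N L\Delta/(M\varepsilon^2))$ rounds for polynomial budgets.

**Corollary 4.7 (Plain clients are optimal).** Let the budget $K$ be polynomial in the parameters and at least that of Theorem 4.4 with $\rho=1/3$. Under the hypotheses of Theorem 4.5, the minimax number of rounds over all dimensions, for success probability $2/3$, is
$$\tilde\Theta\left(\Big(1+\frac{N^{3/4}}M\Big)\frac{\Delta\,\ell^{1/2}Q^{1/4}}{\varepsilon^{7/4}}\right)$$
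for both plain and general protocols. With the other parameters fixed and positive, the hypotheses hold for all sufficiently small $\varepsilon$.

The proofs are in Appendices B and C.

## 5 Conclusion and Future Work

With a table of client updates, plain local SGD attains the minimax round complexity of high-accuracy non-convex FL with Lipschitz Hessians. On this class, changing the clients can save only logarithmic factors.

**Limitations and Future Work.** The result concerns rounds, and we report no experiments. We have not optimised the polynomial $K$, and the server must know the problem parameters and vary $\eta_c$. The lower bound uses high dimension and some gradient noise, although it depends on $\sigma$ only logarithmically. When $\kappa\ll\sqrt N$, we do not know the optimal rate, and the term $N/M$ in Theorem 4.4 may be improvable.

## A Extended Related Work and Algorithmic Differences

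**Local training.** Patel et al. (2024, 2026) analyse convex local SGD under higher-order assumptions, and Tovmasyan et al. (2026) analyse SCAFFOLD under Hessian similarity. Charles and Konečný (2021) describe how local steps change the conditioning of quadratic problems. A scale analogous to $\sqrt{Q\sigma_g}$, with noise in place of heterogeneity, appears in a convex lower bound of Woodworth et al. (2021).

**Similarity and client sampling.** Preconditioning with a client's curvature goes back to DANE (Shamir et al., 2014). Khaled and Jin (2022) and Lin et al. (2023) obtain the factor $N^{3/4}\sqrt\delta$ for strongly convex problems. Their clients solve corrected proximal subproblems.

**Non-convex acceleration.** We borrow the principle that a failed convex solver reveals negative curvature (Carmon et al., 2017). We also use gradient differences as Hessian products (Allen-Zhu and Li, 2018) and acceleration through shifted systems (Lin et al., 2015; Agarwal et al., 2017). The new step is to solve the shifted systems with uncorrected local training by randomly arriving clients (Lemmas B.4 and B.5).

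**Lower bounds.** Zhou (2026) and Zhang et al. (2026) prove the centralised exponent $7/4$. We use Zhou's idea of joining quadratic blocks by scalar non-linear gates. Splitting a chain among clients is due to Arjevani and Shamir (2015). Our random rotation follows Carmon et al. (2020), and our rarely informative oracle follows Arjevani et al. (2023). Peng et al. (2026) prove the $\sqrt N/\varepsilon^2$ finite-sum bound under individual smoothness. Our construction adds trees that keep every client close to the mean while resisting long local computation.

## B Convergence Analysis for FedProbe

### B.1 Basic Notations and Normalised Quantities

Replace $f_i$ by $x\mapsto\sqrt Q\,\varepsilon^{-3/2}f_i(w^{(0)}+\sqrt{\varepsilon/Q}\,x)$. This only rescales the learning rate, and gives $\varepsilon=Q=1$, $\kappa=\ell$ and $\mathcal E=\Delta$. We may enlarge $L$, $\sigma_g$ and $\Delta$ to be at least $1$, since this changes the claimed bound by a constant factor.

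Every anchor will satisfy $f(x)\le f(0)$, and every such point has $\|\nabla f\|\le\sqrt{2L\Delta}$. On the ball $\mathcal B$ of radius $2\ell$ about $x$, we therefore have $\|\nabla f_i\|\le G:=\sqrt{2L\Delta}+\sigma_g+2L\ell$. Put
$$L_*=3+\log L,\qquad t_0=\frac{10^{-5}}{\ell L_*}.$$
Let $\Lambda$ be the least power of $4$ with $\Lambda\ge12/t_0$. Let $\mathcal T$ consist of $1/\Lambda,1/(2\Lambda),\dots$, down to the first term that is at most $1/(3L)$.

We write $H+\lambda$ for $H+\lambda I$, and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. The probe length $h$ is a sufficiently small inverse polynomial in $N,L,\sigma_g,\Delta,1/\rho$, and $\nu=h^2$. It is chosen after all solver tolerances and does not affect the number of rounds.

**Exits.** A subroutine *exits* if it finds $x^+$ with $f(x^+)\le f(x)-1/2000$. A unit vector $v$ with $v^\top Hv\le-1/8$ gives an exit. Indeed, take $x^+=x\pm v/8$ with $\hat g^\top(x^+-x)\le0$. Since $\|\hat g-g\|\le2\nu$ below, Taylor's theorem gives
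$$f(x^+)-f(x)\le\nu-\tfrac1{1024}+\tfrac1{3072}\le-\tfrac1{2000}.$$

**Faults.** Several steps below can fail, each with conditional probability at most $\rho'$. We call such a failure a *fault*. The analysis stops at the first fault, and a union bound accounts for all faults at the end.

### B.2 Auxiliary Lemmas and Full Proofs

**Lemma B.1 (Landau's inequality).** We have $\|H_i-H\|\le2\ell$.

*Proof.* Let $\phi=f_i-f$ and $\|v\|=1$. Since $\nabla^2\phi$ is $2$-Lipschitz,
$$\|\nabla\phi(x+tv)-\nabla\phi(x-tv)-2t(H_i-H)v\|\le2t^2 .$$
Thus $\|(H_i-H)v\|\le\sigma_g/t+t$. Take $t=\sqrt{\sigma_g}$. The bound $2L$ is immediate. ∎

A *$\nu$-path* of client $i$ is a piecewise smooth curve $\gamma$ with $\|\gamma'+\nabla f_i(\gamma)\|\le\nu(1+\|\gamma'\|)$ almost everywhere.

**Lemma B.2 (What local SGD returns).** For some $K$ polynomial in $L,G,\sigma,1/\nu,1/\rho'$, each of the following holds with probability at least $1-\rho'$.

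(a) *Short run.* If $w\in\mathcal B$ and $\eta_c=K^{-3/2}$, then $\|g_i/K-\nabla f_i(w)\|\le\nu$.

(b) *Run of duration $\tau\le1$.* If $\eta_c=\tau/K$, then $w_K$ is within $\nu$ of the endpoint of a $\nu$-path on $[0,\tau]$ that starts at $w$.

*Proof.* (a) Let $D=\max_k\|w_k-w\|_{\rm rms}$. Then $D\le(G+\sigma+LD)/\sqrt K$, so $D\le2(G+\sigma)/\sqrt K$ for $K\ge4L^2$. The error has root mean square at most $LD+\sigma/\sqrt K$. Apply Chebyshev's inequality.

(b) Let $m_k$ be $\eta_c$ times the sum of the first $k$ gradient errors. By Doob's inequality, $\max_k\|m_k\|\le\nu/L$ except with probability $\sigma^2L^2/(K\nu^2)$. Let $\gamma$ interpolate the points $w_k+m_k$ linearly at times $k\eta_c$. On the $k$th piece, $\gamma'=-\nabla f_i(w_k)$ and $\|\gamma-w_k\|\le\nu/L+\eta_c\|\gamma'\|$. Smoothness gives the claim once $K\ge L/\nu$. ∎

**The table.** A *sweep* repeats one broadcast for $\lceil(N/M)\log(N/\rho')\rceil$ rounds. Barring a fault, it reaches every client. At each anchor, the server makes a sweep of short runs from $x$. If $\Lambda<2L$, it also makes one sweep for each duration in $\mathcal T\cup\{t_0\}$.

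The table stores $g_i/K$ for short runs and $w_K-x$ for the others. A displacement of norm at least $2\ell$ gives an immediate exit, by Step 1 of Lemma B.4. All stored vectors therefore have norm at most $G+1$. Rounding them to $O(\log(dG/\nu))$ bits per coordinate adds an error of at most $\nu$.

**Lemma B.3 (Hessian products).** Let $u\in\mathbb R^d$.

(a) One sweep gives $Hu$ with error at most $4h\|u\|$.

(b) For $b\ge1$, $\lceil b/M\rceil$ rounds give $\hat Hu$ with error at most $4h\|u\|$. Here $\hat H$ depends only on the fresh cohorts, $\mathbb E\hat H=H$, and $\|(\hat H-H)u\|_{\rm rms}\le2\ell\|u\|/\sqrt b$.

(c) For inverse polynomial $s\le1$, $\tilde O(1+s^{-2}/M)$ rounds give $Hu$ with error at most $s\Lambda\|u\|$, barring a fault.

*Proof.* Let $\|u\|=1$. Take a short run from $x+hu$, subtract the table entry and divide by $h$. The result is $H_iu$ with error at most $h/2+3\nu/h\le4h$. Averaging and Lemma B.1 give (a) and (b).

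For (c), take $b=s^{-2}$. Each estimate has error at most $s\Lambda/3$ with probability at least $15/16$. Among $O(\log(1/\rho'))$ estimates, select one that is within $2s\Lambda/3$ of more than half of them. ∎

Let $\Pi_\lambda$ be the spectral projector of $H$ onto $[-\lambda/2,\infty)$. It is used only in the analysis. If $\Lambda<2L$, then $\ell<L$, so $\sigma_g=\ell^2$.

**Lemma B.4 (Training probe).** Let $\Lambda<2L$, $\tau\in\mathcal T\cup\{t_0\}$ and $\|v\|=1$. In three rounds, the server either exits or obtains $\hat\delta$ with $\|\hat\delta\|\le10$. In the latter case,
$$\|(I-\Pi_\Lambda)v\|\le11e^{-\Lambda\tau/2}+120\ell\tau, \tag{1}$$
and, if $\tau\le1/\Lambda$,
$$\|\Pi_\Lambda(H+\Lambda)(\hat\delta-e^{-\tau H}v)\|\le121\ell L_* . \tag{2}$$

*Proof.* Request a run of duration $\tau$ from $x+hv$, and choose any responding client $i$. Let $y_1$ be its final model and $y_0$ its stored final model. Put $\hat\delta=(y_1-y_0)/h$, and let $\gamma_1,\gamma_0$ be the associated $\nu$-paths.

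*Step 1: a long path gives an exit.* Along either path,
$$(f\circ\gamma)'\le-\|\gamma'\|^2+\nu(1+\|\gamma'\|)\|\gamma'\|+\sigma_g\|\gamma'\|\le-\tfrac12\|\gamma'\|^2+2\ell^2\|\gamma'\|.$$
If the path has length $l\ge\ell$, Cauchy–Schwarz gives
$$f(\gamma(\tau))-f(\gamma(0))\le-\frac{l^2}{2\tau}+2\ell^2l\le-48\ell^3 .$$
Since $h$ is small, the corresponding model $y$ then satisfies $f(y)\le f(x)-40\ell^3$.

The server tests each $y\in\{y_0,y_1\}$. If $\|y-x\|\ge2\ell$, then $l\ge\ell$, and it exits to $y$. Otherwise it requests a short run at $(x+y)/2$ and takes the inner product of any client's gradient estimate with $y-x$. This estimates $f(y)-f(x)$ with error at most
$$(\sigma_g+\nu)2\ell+(2\ell)^3/24\le5\ell^3 .$$
If the estimate is at most $-10\ell^3$, the server exits to $y$. If not, $f(y)>f(x)-15\ell^3$, so $l<\ell$. We may thus assume that both paths stay in $\mathcal B$.

*Step 2: the endpoints control the difference.* On $\mathcal B$ we have $\|\nabla^2f_i-H\|\le4\ell$, and the paths have speed at most $2G+1$. Hence $\delta=(\gamma_1-\gamma_0)/h$ satisfies
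$$\delta(0)=v,\qquad\delta'=-H\delta+F,\qquad\|F\|\le4\ell\|\delta\|+1,\qquad\|\hat\delta-\delta(\tau)\|\le3h .$$
Variation of constants, forwards and backwards, gives
$$\delta(t)=e^{-tH}v+\int_0^te^{-(t-r)H}F(r)\,dr=e^{(\tau-t)H}\delta(\tau)-\int_t^\tau e^{(r-t)H}F(r)\,dr. \tag{3}$$
Let $D=\sup_t\|\delta(t)\|\ge1$ and $Z=\|\delta(\tau)\|$. Use the first formula on the non-negative eigenspace of $H$, and the second on the negative eigenspace. This gives $D\le1+Z+10\ell\tau D$. Therefore $D\le2(1+Z)$ and $\|F\|\le10\ell(1+Z)$.

For $0<\lambda\le1/\tau$ and $0<t\le\tau$, the spectral theorem gives
$$\|\Pi_\lambda(H+\lambda)e^{-tH}\|\le\min\{e(L+\lambda),1/t\}.$$
The right side has integral at most $L_*$ over $[0,\tau]$. By (3),
$$\|\Pi_\lambda(H+\lambda)(\delta(\tau)-e^{-\tau H}v)\|\le10\ell L_*(1+Z). \tag{4}$$

*Step 3: growth gives an exit.* Suppose that $\|\hat\delta\|>10$, so $Z\ge9$. Take $\lambda=1/\tau$ in (4). Since $10\ell L_*\tau\le10^{-4}$,
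$$\|\Pi_\lambda(H+\lambda)\delta(\tau)\|\le\lambda\big(1+10^{-4}(1+Z)\big)\le\lambda Z/8 .$$
On the range of $I-\Pi_\lambda$ we have $H+\lambda\preceq\lambda/2$. Thus $\delta(\tau)^\top H\delta(\tau)\le-3\lambda Z^2/8$, and the direction $\hat\delta/\|\hat\delta\|$ gives an exit.

Otherwise $Z\le11$. The second formula in (3), at $t=0$, gives (1). Inequality (4) with $\lambda=\Lambda$ gives (2). ∎

For $\lambda\ge1$ and $s\le1$, an *$s$-solver for shift $\lambda$* takes a vector $v$ and either exits or returns $u$ with $\|(H+\lambda)u-v\|\le s\|v\|$. We may assume that $\|u\|\le4\|v\|/\lambda$. Otherwise $u^\top Hu\le-\lambda\|u\|^2/2$, which gives an exit.

**Lemma B.5 (Local training solves shifted systems).** For inverse polynomial $s\le1$, there is an $s$-solver for shift $\Lambda$ that uses $\tilde O(1+s^{-2}/M)$ rounds.

*Proof.* Write $A=H+\Lambda$ and $\Pi=\Pi_\Lambda$. We first show that, given $r$, the server can in $\tilde O(1)$ rounds either exit or find $q$ such that
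$$\|q\|\le4\|r\|/\Lambda,\qquad\|\Pi(r-Aq)\|\le0.96\|r\|,\qquad\|r\|\le1.001\|\Pi r\|. \tag{5}$$
If $\Lambda\ge2L$, then $\Pi=I$ and $q=r/\Lambda$ works.

Otherwise, scale $r$ to a unit vector. A probe of duration $t_0$ gives $\|(I-\Pi)r\|\le0.03$ by (1), and this implies the last inequality. Next probe $r$ at every $\tau\in\mathcal T$, and set $q=\frac16\sum_\tau\tau\hat\delta_\tau$. Since $\sum_\tau\tau\le2/\Lambda$, the first inequality holds.

For an eigenvalue $\theta\in[-\Lambda/2,L]$ of $H$, the operator $\sum_\tau\tau Ae^{-\tau H}$ has eigenvalue
$$\psi=\sum_{\tau\in\mathcal T}e^{\tau\Lambda}z_\tau e^{-z_\tau},\qquad z_\tau=\tau(\theta+\Lambda).$$
Some $z_\tau$ lies in $[1/2,1]$, so $\psi\ge0.3$. Also $ze^{-z}\le2\int_{z/2}^ze^{-t}dt$, so $\psi\le2e<6$. By (2),
$$\|\Pi(r-Aq)\|\le0.95+\frac{121\ell L_*}{3\Lambda}\le0.96 .$$
This proves (5).

Now let $\|v\|=1$, $m=\lceil40\log(2/s)\rceil$, $s'=10^{-5}s/m$ and $u_0=0$. For $k=0,\dots,m$, estimate $v-Au_k$ by a vector $r_k$, using Lemma B.3(c) with tolerance $s'$. Apply (5) to $r_k$, and put $u_{k+1}=u_k+q_k$.

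While $\|u_k\|\le200/\Lambda$, the estimation errors are at most $\zeta=200s'$. Hence
$$\|r_{k+1}\|\le1.001(0.96\|r_k\|+2\zeta)\le0.97\|r_k\|+3\zeta,$$
and so $\|r_k\|\le0.97^k+100\zeta$. The sum of these bounds is below $50$, which maintains $\|u_k\|\le200/\Lambda$ by induction. Finally, $\|v-Au_m\|\le0.97^m+101\zeta\le s$. ∎

**Lemma B.6 (Lowering the shift).** Let $\lambda\ge1$, let $n\ge1$ be an integer, and put $\lambda'=n^2\lambda$ and $s=10^{-3}n^{-3/2}$. Suppose that $\lambda'\le\Lambda$ and that an $s$-solver for shift $\lambda'$ uses $R'$ rounds. Then, for every inverse polynomial $s_0$, there is an $s_0$-solver for shift $\lambda$ that uses
$$\tilde O\left(n\Big(R'+1+\frac{\min\{N,\ell^2n^3/\lambda'^2\}}M\Big)+\frac NM\right)\text{ rounds.}$$

*Proof.* *Step 1: nearly unbiased solves.* Given $z$, let $q_1$ be the solver's answer. Estimate its residual $z-(H+\lambda')q_1$ by Lemma B.3(b), with $b=\lceil64\ell^2/(s\lambda')^2\rceil$. If $b\ge N$, use a sweep instead, so that $\hat H=H$. Apply the solver to this estimate to get $q_2$. Then
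$$(H+\lambda')(q_1+q_2)=z+\xi'+\xi'',\qquad\xi'=-(\hat H-H)q_1 .$$
Conditionally on the past, $\xi'$ has mean zero and $\|\xi'\|_{\rm rms}\le s\|z\|$. The estimated residual has root mean square at most $(2s+16h)\|z\|$. Hence $\|\xi''\|_{\rm rms}\le3s^2\|z\|$. Errors that are never generated, because the procedure has stopped, are defined to be zero. This preserves all three properties.

*Step 2: one attempt.* Let $\|v\|=1$, $U=20/\lambda$, $m=12n$ and $u_{-1}=u_0=0$. Use Step 1 to compute
$$(H+\lambda')\tilde u_k=v+(\lambda'-\lambda)u_k+\xi_k,\qquad u_{k+1}=2\tilde u_k-u_{k-1}.$$
Stop when some $\|u_k\|>U$, or when $u_{2m}$ has been computed. Each input to Step 1 has norm at most $21n^2$. Thus $\xi_k=\xi_k'+\xi_k''$, where the $\xi_k'$ are martingale differences and
$$\|\xi_k'\|_{\rm rms}\le0.021\sqrt n,\qquad\|\xi_k''\|_{\rm rms}\le10^{-4}/n .$$

On the range of $\Pi_\lambda$, define $\Theta$ by $\cos\Theta=(\lambda'-\lambda)(H+\lambda')^{-1}$, with spectrum in $(0,\pi/2]$. Let $a_k=(m-|k-m|)/m^2$ for $0\le k<2m$. These weights sum to $1$, and $\sum_ka_k^2\le1/m$. By orthogonality of martingale differences and Chebyshev's inequality, with probability at least $0.9$,
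$$\Big\|\sum_ka_k\xi_k\Big\|\le\frac14,\qquad\Big\|\sum_ke^{-\mathrm ik\Theta}\Pi_\lambda\xi_k\Big\|\le n. \tag{6}$$
Assume (6), and assume that no subroutine exits.

Suppose first that all iterates have norm at most $U$. The recursion gives
$$(H+\lambda)\tilde u_k-v=-\tfrac12(\lambda'-\lambda)(u_{k+1}-2u_k+u_{k-1})+\xi_k .$$
The weighted second differences sum to $(u_0-2u_m+u_{2m})/m^2$. Therefore $\bar u=\sum_ka_k\tilde u_k$ satisfies $\|\bar u\|\le U$ and
$$\|(H+\lambda)\bar u-v\|\le\frac{3\lambda'U}{2m^2}+\frac14\le\frac12 .$$

Suppose instead that the attempt stops with $\|u_k\|>U$. Solving the recursion on the range of $\Pi_\lambda$ gives
$$\Pi_\lambda u_k=\Big(I-\frac{\cos((k+\frac12)\Theta)}{\cos(\Theta/2)}\Big)(H+\lambda)^{-1}\Pi_\lambda v+\frac{2(H+\lambda')^{-1}}{\sin\Theta}\sum_{j<k}\sin((k-j)\Theta)\,\Pi_\lambda\xi_j .$$
The last sum has norm at most $n$ by (6), because $\xi_j=0$ for $j\ge k$. Moreover, $\sin^2\Theta\succeq I-\cos\Theta=(H+\lambda)(H+\lambda')^{-1}$. Consequently,
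$$\|(H+\lambda)^{1/2}\Pi_\lambda u_k\|\le(1+\sqrt2)\sqrt{2/\lambda}+2n\sqrt{2/\lambda'}\le7/\sqrt\lambda .$$
It follows that $u_k^\top(H+\lambda)u_k\le49/\lambda+\lambda\|u_k\|^2/2\le3\lambda\|u_k\|^2/4$. So the Rayleigh quotient of $H$ at $u_k$ is at most $-1/4$.

*Step 3: verification and refinement.* Check each attempt with one sweep. In the second case, exit if the measured Rayleigh quotient is at most $-1/5$. In the first case, accept $\bar u$ if its measured residual has norm at most $2/3$, and continue with that residual as the new right-hand side. Discard any other attempt.

Each attempt is discarded with conditional probability at most $0.1$. After $j$ acceptances, the sum of the accepted corrections has residual at most $(2/3)^j+O(h)$. Barring a fault, $O(\log(1/(s_0\rho')))$ attempts therefore suffice. ∎

### B.3 Proof of Theorem 4.4

Write $\Lambda=n^2$, so that $n=\tilde O(\sqrt\ell)$ is a power of two. Let $n_1$ be the largest power of two not exceeding $\min\{n,N^{1/4}\}$, and let $n_2=n/n_1$.

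Lemmas B.5 and B.6 give a solver for shift $n_2^2$, at any inverse polynomial tolerance, with cost
$$\tilde O(n_1+n_1^4/M+N/M)=\tilde O(n_1+N/M).$$
Apply Lemma B.6 again. Since $n_2\le1+2n/N^{1/4}$, we obtain a solver for shift $1$ with cost
$$\tilde O\big(n_2(n_1+N/M)\big)=\tilde O\Big(\frac NM+\Big(1+\frac{N^{3/4}}M\Big)\sqrt\ell\Big). \tag{7}$$
This also bounds the cost of filling the table.

Run this solver on $-\hat g$, with a tolerance small enough that $r=(H+1)p+g$ has norm at most $10^{-3}$. If $\|p\|\le1/2$, then
$$\|\nabla f(x+p)\|\le\|p\|+\|r\|+\|p\|^2/2\le1 .$$
Otherwise $v=p/\|p\|$ satisfies $v^\top Hv\le-1+2|v^\top g|+2\|r\|$. Step 5 of the algorithm then changes $f$ by at most
$$-\tfrac12|v^\top g|+2\nu+\tfrac18\big(-1+2|v^\top g|+2\|r\|\big)+\tfrac1{48}\le-\tfrac1{10}.$$

Every change of anchor thus decreases $f$ by at least $1/2000$. There are at most $2000\Delta+1$ anchors, each costing (7). There are polynomially many opportunities for a fault, so an inverse polynomial $\rho'$ makes their total probability at most $\rho$. Finally, choose $K$ by Lemma B.2. ∎

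## C Lower Bound for Arbitrary Clients

### C.1 Construction

We again use units with $\varepsilon=Q=1$ and initial point $0$. Let $J\ge1$ be an integer and $n$ a positive multiple of $\Gamma$. Both are chosen in Appendix C.3.

Divide the clients into $q$ types, with fractions $\pi_1,\dots,\pi_q$. We use two divisions:

- **Division I:** $q=2$, with both fractions in $[1/3,2/3]$.
- **Division II:** $q=N$, with one client of each type.

Put $\mu=(\sqrt{\pi_a})_{a\le q}$, a unit vector, and $L_0=n^2/\sqrt{\min_a\pi_a}$.

**Blocks.** A block has levels $y_0,\dots,y_n$, where $y_j\in(\mathbb R^q)^{\otimes(j\bmod\Gamma)}$. The coordinates of a level are indexed by words in the types. Levels with $\Gamma\mid j$ are scalars, called *hubs*. Define
$$T_jv=\begin{cases}v\otimes\mu,&\Gamma\nmid j,\\ \langle v,\mu^{\otimes(\Gamma-1)}\rangle,&\Gamma\mid j.\end{cases}$$
Let $\omega_0=\omega_n=n^{-1/2}$, and $\omega_j=1$ otherwise. Define a symmetric matrix $A$ by
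$$y^\top Ay=\sum_{j=1}^n\Big(\omega_j^2\|y_j\|^2+\omega_{j-1}^2\|y_{j-1}\|^2-2\omega_j\omega_{j-1}\langle y_j,T_jy_{j-1}\rangle\Big).$$
Since $\|T_j\|=1$, we have $A\succeq0$.

Define $A_a$ in the same way, replacing $v\otimes\mu$ by $v\otimes e_a/\sqrt{\pi_a}$. A client of type $a$ can thus extend a word only by the letter $a$. We have $\sum_a\pi_aA_a=A$ and $n^2\|A_a\|\le4L_0$.

Take $J$ blocks $y=(y^1,\dots,y^J)$, and extend $A$ and $A_a$ block-diagonally. Add coordinates $z\in\mathbb R^J$, and write $u=(y,z)\in\mathbb R^D$.

**Gates.** Fix smooth, non-negative, non-decreasing functions $S,\Phi,\Psi$, with compactly supported derivatives, such that:

- $S=0$ on $(-\infty,2]$ and $S=1$ on $[3,\infty)$;
- $\Phi'\ge100$ on $[-100,100]$;
- $\Psi=0$ on $(-\infty,1]$ and $\Psi'\ge5+2\|S'\|_\infty\|\Phi\|_\infty$ on $[2,3]$.

Use the conventions $S(z_0)=1$ and $S(z_{J+1})=0$. Let $B_k=S(z_{k-1})(1-S(z_k))$, and put
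$$P(u)=-\sum_{k=1}^J\Big(\Psi(z_k)+S(z_{k+1})\Phi(z_k)+B_k\big[\Phi(y_0^k)+S(y_n^k)\Phi(z_k)\big]\Big).$$

**Objectives.** Fix a smooth non-decreasing $\vartheta$ with $\vartheta(t)\le t$, $\vartheta(t)=t$ on $[0,1]$, and $\vartheta=2$ on $[3,\infty)$. Let $\varrho(v)=\vartheta(\|v\|)v/\|v\|$. Its first three derivatives are bounded independently of the dimension. Put $r=(2+\|\Phi'\|_\infty+\|S'\|_\infty\|\Phi\|_\infty)L_0$, and define
$$G_a(u)=P(u)+\tfrac12n^2r^2\,\varrho(y/r)^\top A_a\,\varrho(y/r),\qquad\bar G=\sum_a\pi_aG_a .$$
Let $V\in\mathbb R^{d\times D}$ have orthonormal columns. A client $i$ of type $a$ has objective
$$f_i(x)=\tfrac12\|x\|^2+\chi(x)\,G_a(V^\top x).$$
Here $\chi$ is a fixed smooth radial cutoff with values in $[0,1]$, dilated to equal $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$.

The $G_a$ and their derivatives are bounded. Choose $R>3+\max_a\sup\|\nabla G_a\|$ so large that terms involving derivatives of $\chi$ contribute at most $1$ to each of the first three derivatives of $f_i$.

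### C.2 Auxiliary Lemmas and Full Proofs

**Lemma C.1 (Regularity).** For an absolute constant $C_1\ge1$, each $f_i$ is $C_1L_0$-smooth and has a $C_1$-Lipschitz Hessian. The gradient dissimilarity is at most $C_1L_0^2$, and $f(0)-\inf f\le C_1J$.

*Proof.* Each summand of $P$ involves boundedly many coordinates, and each coordinate occurs in boundedly many summands. Hence the second and third derivatives of $P$ have operator norm $O(1)$, and $-O(J)\le P\le0$.

The $j$th derivative of $G_a-P$ has norm $O(L_0r^{2-j})$ for $j=1,2,3$. Since $r=\Theta(L_0)$ and $P$ is common to all clients, the first three claims follow. The last follows from $f(0)\le0$ and $\bar G\ge P$. ∎

**Lemma C.2 (A block transmits force).** In one block, the entries of $(I+n^2A)^{-1}$ indexed by the hubs $(n,0)$ and $(n,n)$ are at least $1/23$.

*Proof.* The vectors with $y_j=t_j\mu^{\otimes(j\bmod\Gamma)}$ form an invariant subspace. Put $p_j=\sqrt n\,\omega_jt_j$, so that $p_0=t_0$ and $p_n=t_n$. On this subspace, the quadratic form of $I+n^2A$ is
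$$\sum_{j=0}^nm_jp_j^2+n\sum_{j=1}^n(p_j-p_{j-1})^2,$$
where $m_0=m_n=1$ and $m_j=1/n$ otherwise.

The solution with a unit source at hub $0$ satisfies $\sum_jm_jp_j=1$ and $n(p_{j-1}-p_j)=\sum_{l\ge j}m_lp_l$. Backward induction shows that all $p_j$ have the sign of $p_n$. They are therefore positive and decreasing. It follows that $p_0\ge1/3$ and $p_{j-1}\le(1+2/n)p_j$, so $p_n\ge1/(3e^2)>1/23$. By symmetry, the $(n,n)$ entry equals $p_0$. ∎

**Lemma C.3 (Stationary points lie at the end).** If $\|\nabla f(x)\|\le1$, then $\|x\|<R$, and the coordinate $z_J$ of $V^\top x$ exceeds $3$.

*Proof.* The choice of $R$ gives $\|x\|<R$. Thus $u=V^\top x$ satisfies $\|\nabla F(u)\|\le1$, where $F=\frac12\|u\|^2+\bar G$. Dropping non-positive terms gives
$$\partial_{z_k}F\le z_k-\Psi'(z_k)+2S'(z_k)\|\Phi\|_\infty-\big(S(z_{k+1})+B_kS(y_n^k)\big)\Phi'(z_k).$$
The right side is at most $-2$ if $z_k\in[2,3]$, so no $z_k$ lies in that interval. If $z_k<2$, the same inequality forces $z_k\ge-1$, and then
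$$S(z_{k+1})+B_kS(y_n^k)\le3/100. \tag{8}$$
In particular, $z_k<2$ implies $z_{k+1}<2$ for $k<J$.

Suppose that $z_J<2$, and let $k$ be the first index with $z_k<2$. Then $B_k=1$, all other $B_l$ vanish, and (8) gives $y_n^k<3$. The vector $-\nabla_yP$ has only two possibly non-zero entries:
$$\alpha=\Phi'(y_0^k)\ge0\ \text{ at }y_0^k,\qquad\beta=S'(y_n^k)\Phi(z_k)\ge0\ \text{ at }y_n^k .$$
Since $A\succeq0$, the function $\bar G-P$ is non-decreasing along rays. Taking the inner product of $\nabla_yF$ with $y$ therefore gives $\|y\|\le1+\alpha+\beta<r$.

In this region, $\nabla_yF=(I+n^2A)y+\nabla_yP$. Lemma C.2 gives $y_n^k\ge(\alpha+\beta)/23-1$, so $\alpha+\beta<92$. But then $|y_0^k|\le93$, which implies $\alpha\ge100$. This is a contradiction. ∎

Give level $j$ of block $k$ the *position* $(k-1)n+j$, and give $z_k$ the position $kn$. Let $m\in[0,Jn)$ be a multiple of $\Gamma$, and let $\mathcal A$ be a set of types. The set $\mathcal D(m,\mathcal A)$ consists of:

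- all coordinates with position at most $m$;
- all coordinates with position strictly between $m$ and $m+\Gamma$ whose words use only letters of $\mathcal A$.

**Lemma C.4 (A minority barely reaches the next hub).** Suppose that $a\in\mathcal A$, $\sum_{b\in\mathcal A}\pi_b\le2/3$, and $u$ is supported on $\mathcal D(m,\mathcal A)$. Then $\nabla G_a(u)$ vanishes outside this set, except possibly at one hub. That entry has magnitude at most $2n^2r(2/3)^{(\Gamma-1)/2}$.

*Proof.* The function $P$ involves only hubs and the $z_k$. Those with position above $m$ are zero. Since $S(0)=S'(0)=\Psi'(0)=0$, the corresponding derivatives of $P$ vanish.

The Jacobian of $\varrho$ at $v$ is a multiple of the identity, with coefficient in $(0,1]$, plus a multiple of $vv^\top$. Outside the support of $y$, each entry of $\nabla(G_a-P)$ is therefore bounded in magnitude by that of $n^2rA_a\varrho(y/r)$.

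Between the two hubs, the off-diagonal part of $A_a$ only appends or deletes the letter $a$. So the only entry outside $\mathcal D(m,\mathcal A)$ is at the hub that closes this segment. It is bounded by the magnitude of the inner product of the preceding level with $\mu^{\otimes(\Gamma-1)}$. The restriction of this tensor to words over $\mathcal A$ has norm at most $(2/3)^{(\Gamma-1)/2}$, and $\|\varrho\|\le2$. ∎

### C.3 Proof of Theorem 4.5 and Corollary 4.7

*Step 1: parameters.* Let $J=\lfloor\mathcal E/C_1^2\rfloor$. Let $n$ be the largest multiple of $\Gamma$ with $L_0\le\kappa/C_1$. The hypotheses give
$$J=\Theta(\mathcal E),\qquad n=\Theta\big(\sqrt\kappa\,(\min_a\pi_a)^{1/4}\big).$$
By Lemma C.1, the functions $C_1f_i(\cdot/C_1)$ have the required smoothness, Hessian regularity, dissimilarity and initial gap. This rescaling preserves gradient norms and variances, so it suffices to analyse the $f_i$.

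Group the rounds into phases. In Division I, a phase is one round. In Division II, used only when $M\le N/2$, a phase is $\lfloor N/(2M)\rfloor$ rounds. We show that $Jn/\Gamma$ phases do not suffice. They contain at most $JnNK$ queries.

*Step 2: the stochastic gradients.* Put
$$p=\frac1{20JnNK},\qquad\nu=\min\{1,\sigma\}\sqrt p,\qquad\theta_2=\frac\nu{2\sqrt{2Jn}} .$$
By the definition of $\Gamma$, the bound in Lemma C.4 is at most $\theta_2$.

Let $\bar u$ be $V^\top x$ with all entries of magnitude at most $\theta_1$ set to zero. Let $[\cdot]$ set to zero all hub entries of magnitude at most $\theta_2$. For a client $i$ of type $a$, define
$$\tilde g_i(x)=x+\chi(x)\,V[\nabla G_a(\bar u)]+G_a(\bar u)\nabla\chi(x).$$
There are at most $2Jn$ hubs, so $[\cdot]$ causes an error of at most $\nu/2$. Both $G_a$ and $\nabla G_a$ are Lipschitz. We can therefore choose $\theta_1\in(0,1]$, independently of $d$, so that $\|\tilde g_i-\nabla f_i\|\le\nu$ everywhere.

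The oracle returns
$$\tilde g_i(x)+\frac\xi p\big(\nabla f_i(x)-\tilde g_i(x)\big),\qquad\xi\sim\text{Bernoulli}(p).$$
It is unbiased, with variance at most $\nu^2/p\le\sigma^2$. With probability at least $19/20$, every answer in the execution equals $\tilde g_i$.

*Step 3: hidden directions stay hidden.* Draw $V$ uniformly at random, and fix the cohorts and the protocol's random seed. For client $i$ in round $t$ of phase $s=0,1,\dots$, put $\mathcal D_{t,i}=\mathcal D(s\Gamma,\mathcal A)$. In Division I, $\mathcal A$ contains only the type of $i$. In Division II, it contains all clients active during the phase. In both cases $\mathcal A$ has mass at most $2/3$, and $\mathcal D_{t,i}$ contains every such set from earlier rounds.

Consider an ideal execution that answers with $\tilde g_i$, after first setting the entries of $V^\top x$ outside $\mathcal D_{t,i}$ to zero. By Lemma C.4, this answer depends only on $x$ and on the columns of $V$ indexed by $\mathcal D_{t,i}$. By induction, every query of client $i$ in round $t$ is a function of those columns. Similarly, the final output is a function of the columns with position below $Jn$.

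Conditionally on the relevant columns, any other column $V_j$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. For each query or output $x$,
$$\Pr\big(\|x\|\le2R,\ |\langle V_j,x\rangle|>\theta_1\big)\le2\exp\Big(-\frac{(d-D)\theta_1^2}{8R^2}\Big).$$
For large $d$, a union bound shows that none of these events occurs, with probability at least $19/20$. The ideal answers then equal $\tilde g_i$. This includes queries with $\|x\|>2R$, for which both answers are $x$.

With probability at least $9/10$, the real execution therefore equals the ideal one, and its output has $\|x\|>2R$ or $|z_J|\le1$. By Lemma C.3, the output is not $1$-stationary. By averaging, some fixed $V$ gives at least the same failure probability.

*Step 4: counting rounds.* Division I gives $\Omega(\mathcal E\sqrt\kappa/\Gamma)$ rounds. For $M\le N/2$, Division II gives
$$\frac{Jn}\Gamma\Big\lfloor\frac N{2M}\Big\rfloor=\Omega\Big(\frac{\mathcal E\sqrt\kappa\,N^{3/4}}{\Gamma M}\Big).$$
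For $M>N/2$, we have $N^{3/4}/M\le2$, so Division I suffices. Taking the larger bound proves Theorem 4.5. ∎

*Proof of Corollary 4.7.* The hypothesis $\kappa\ge\sqrt N$ gives $N/M\le N^{3/4}\sqrt\kappa/M$. For polynomial $K$, the factor $\Gamma$ is logarithmic. Plain protocols are general protocols, so Theorems 4.4 and 4.5 match for both classes. Substitute $\mathcal E\sqrt\kappa=\Delta\ell^{1/2}Q^{1/4}\varepsilon^{-7/4}$. As $\varepsilon\to0$, both $\mathcal E$ and $\kappa$ grow polynomially while $\Gamma=O(\log(1/\varepsilon))$, so the hypotheses eventually hold. ∎
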